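# A Cube-Root Law for Phase Retrieval by Mirror Descent with Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of mirror descent with backtracking for real least-squares phase retrieval, in dimension $n$ with $m\le n^2$ measurements. Over all starting points within distance $\rho$ of a unit signal, the number of iterations needed to reach accuracy $\varepsilon$ is of exact order
$$(n^2\rho^2/m)^{1/3}+\log(\rho/\varepsilon).$$
This holds for $m\gtrsim n\log n$ Gaussian measurements up to a constant radius, and for $\gtrsim\log^2n$ coded diffraction patterns (CDP) up to a radius of order $\log^{-3}n$. In the Gaussian case, the upper bound extends to all bounded starting points whose inner product with the signal is bounded away from zero. In contrast, a constant step-size either diverges from an open set or needs order $n^2/m$ iterations. The results also cover Wirtinger flow with an Armijo search. There they replace the uniform bound $O(n\log(1/\varepsilon))$ by $O(n^{1/3}+\log(1/\varepsilon))$.

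## 1 Introduction

### 1.1 Problem statement and motivations

We wish to recover a unit vector $\bar x\in\mathbb R^n$, up to sign, from the intensities $y[r]=|a_r^*\bar x|^2$, $r=1,\dots,m$. Godeme, Fadili, Buet, Zerrad, Lequime and Amra [12] minimize
$$f(x)=\frac1{4m}\sum_{r=1}^m\big(|a_r^*x|^2-y[r]\big)^2$$
by mirror descent with the kernel $\frac14\|x\|^4+\frac12\|x\|^2$. Their algorithm replaces the global relative smoothness constant $L$ by local values $L_k$ found by backtracking. Their rates for this scheme are expressed through the $L_k$, which they expect to be far below $L$.

This raises a quantitative question: *how much does backtracking gain when the starting point is the worst one?* Guarantees that are uniform in the starting point matter whenever that point is computed from the same data, for instance by another solver. The answer is governed by
$$\Lambda=n^2/m.$$
For both random models of [12], the best global constant is of order $\Lambda$. We show that backtracking pays exactly its cube root, and pays it only once.

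### 1.2 Prior work

**Guarantees uniform in the starting point.** Wirtinger flow [5] needs $O(n\log(1/\varepsilon))$ iterations from any point of a ball around the signal. The ball has constant radius for Gaussian measurements and radius of order $n^{-1/2}$ for CDP. The Gaussian landscape is benign [19, 4], which yields a trust-region method with $O(n^7\log^7m)$ iterations, apart from the accuracy term [19]. Local one-point convexity fails when $m=o(n\log n)$ [15]. Dimension-free rates are available if one changes the search direction, by truncation [6] or by Gauss–Newton steps [14]. Both works treat unusually large measurements separately, as our analysis does.

**Guarantees for particular starting points.** Leave-one-out arguments give polylogarithmic iteration counts for gradient descent from the spectral initializer [17], or from a random point independent of the data [7]. They do not apply to all points of a neighborhood.

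**Relative and generalized smoothness.** Relative smoothness was developed in [2, 16] and applied to phase retrieval in [3, 12, 13]. Bounds on the curvature by the power $2/3$ of the gradient norm were proposed for phase retrieval in [8]. The benefits of line search under non-uniform smoothness are studied in [21, 11]. These works do not identify the dependence on $n$ and $m$. An exponent $1/3$ also occurs in the upper bound of [1] for $\ell_4$ regression by reweighted least squares.

### 1.3 Contributions and relation to prior work

We prove matching upper and lower bounds, with no logarithmic gap, for Gaussian and CDP measurements (Theorems 3.1 and 3.3). To our knowledge, the upper bound is the first improvement in the exponent of $n$ over [5] that uses the unmodified gradient, nearly linear $m$, and every starting point of a constant ball. We know of no earlier lower bound of this kind.

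The exponent has a simple origin. A displacement $s$ along one sensing vector creates a gradient of order $\Lambda s^3$ and a curvature of order $\Lambda s^2$. This gradient matches the rest of the gradient, of order $\rho$, when the curvature is $(\Lambda\rho^2)^{1/3}$. For the upper bound, a restricted isometry property shows that such gradients cannot cancel one another. For the lower bound, we construct an orbit on which $s$ changes sign at every step and stays at this balance. It resembles the edge-of-stability oscillations of [9], although here the loss decreases monotonically.

Our results require a correction to [12]. Lemma B.2 there asserts Hessian concentration simultaneously at all points, and [13] relies on the same assertion. Its proof by rotation invariance covers one fixed point only: at $x=a_1/\|a_1\|$, a single measurement contributes $3\|a_1\|^4/m\approx3\Lambda$ to the Hessian. Proposition 2.5 shows that the almost-everywhere convergence claimed in [12, Theorem 3.2(i)] fails when $m\le cn^2$.

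### 1.4 Paper organization

Section 2 states the complexity bounds under deterministic assumptions. Section 3 treats the two random models. The appendices contain the proofs.

## 2 Deterministic Phase Retrieval

**Notations.** We write $\mathbb B(x,\rho)$ for the closed ball and $\operatorname{dist}(x)=\min_\pm\|x\pm\bar x\|$. The Bregman divergence of $\phi$ is $D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on the parameters $B,\kappa,\xi$ below and on any indicated subscripts.

### 2.1 Phase retrieval minimization problem

To cover real and complex sensing vectors together, let $(A_r)$ be finitely many real matrices with $n$ columns and one or two rows. Let $|\cdot|$ be the Euclidean norm on their ranges. Define
$$M(x)=\frac1m\sum_r|A_rx|^2A_r^\top A_r,\qquad T(x)=M(x)x,\qquad Q(x)=\frac1m\sum_r|A_rx|^4,$$
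and $[x]=\|M(x)\|^{1/2}$. Both $[\cdot]$ and $Q^{1/4}$ are seminorms, and $Q(x)=\langle T(x),x\rangle\le[x]^2\|x\|^2$. The objective is
$$f(x)=\frac1{4m}\sum_r\big(|A_rx|^2-|A_r\bar x|^2\big)^2=\tfrac14Q(x)-\tfrac12\langle M(\bar x)x,x\rangle+\tfrac14Q(\bar x).$$
We write $\widetilde Q$ and $[\cdot]_\sim$ for $Q$ and $[\cdot]$ with the index $r=1$ omitted.

**Assumption 2.1.** We have $\Lambda\ge1$, $B\ge1$ and $1\le K\le B\sqrt\Lambda$.

**(A.1)** We have $[\bar x]^2\le B$ and $\max_r|A_r\bar x|^2\le m/(8B^2n)$. Moreover, $\frac1m\sum_r\langle A_r\bar x,A_rh\rangle^2\ge\|h\|^2/B$ for all $h$.

**(A.2)** For every $h$ there is an index set $S=S(h)$ such that, for all $(z_r)_{r\in S}$,
$$\frac nB\sum_{r\in S}|z_r|^2\le\Big\|\sum_{r\in S}A_r^\top z_r\Big\|^2\le Bn\sum_{r\in S}|z_r|^2,$$
and such that
$$\Big\|\frac1m\sum_{r\notin S}|A_rh|^2A_r^\top A_r\Big\|\le K^2\|h\|^2.$$

**(A.3)** The matrix $A_1=a_1^\top$ has one row, $n/B\le\|a_1\|^2\le Bn$, and $e=a_1/\|a_1\|$ satisfies $[e]_\sim^2\le B$. For a given $\delta>0$, some vector $w$ satisfies $[w]^2\le B$ and $\|T(\bar x)-w\|\le\delta$.

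Condition (A.3) is used only for lower bounds.

### 2.2 Mirror descent with backtracking

Let $\psi(x)=\frac\chi4\|x\|^4+\frac12\|x\|^2$ with $\chi\in\{0,1\}$. Then $\nabla\psi(x)=(1+\chi\|x\|^2)x$ and
$$D_\psi(z,x)=\tfrac12(1+\chi\|x\|^2)\|z-x\|^2+\tfrac\chi4\big(\|z\|^2-\|x\|^2\big)^2.\tag{2.1}$$
The mirror step is $F_\gamma(x)=(\nabla\psi)^{-1}(\nabla\psi(x)-\gamma\nabla f(x))$. Fix $\kappa\in(0,1)$ and $\xi>1$, and put $\theta=1-\kappa$. Let $\Gamma=\{\gamma_\circ\xi^j:j\in\mathbb Z\}$, where $\gamma_\circ>0$ is arbitrary and may depend on the data.

**Definition 2.2 (Backtracking sequence).** A step-size $\gamma$ is *accepted* at $x$ if
$$\gamma D_f(F_\gamma(x),x)\le\theta D_\psi(F_\gamma(x),x).\tag{2.2}$$
A *backtracking sequence* satisfies $x_{k+1}=F_{\gamma_k}(x_k)$, where $\gamma_k\in\Gamma$ is accepted at $x_k$ and $\xi\gamma_k$ is not. It stays constant if it reaches a critical point.

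Such step-sizes exist by Lemma A.3. For $\chi=1$ and $L_k=\theta/\gamma_k$, the definition includes Algorithm 1 of [12], which increases a safe step-size until (2.2) first fails and then goes back once. For $\chi=0$, the method is Wirtinger flow, and (2.2) is the Armijo condition with parameter $(1+\kappa)/2$.

### 2.3 Deterministic complexity guarantees

**Theorem 2.3.** *Assume (A.1) and (A.2). There are $c,C,\delta>0$, depending only on $B,\kappa,\xi$, with the following properties. Let $0<\rho\le c/K$ and $N_\rho=1+(\Lambda\rho^2)^{1/3}$.*

*(i) Every backtracking sequence starting in $\mathbb B(\bar x,\rho)$ stays in $\mathbb B(\bar x,4\rho)$ and satisfies*
$$\|x_k-\bar x\|\le\rho\exp\big(-c(k-CN_\rho)\big)\qquad\text{for }k\ge CN_\rho.$$

*(ii) Assume also (A.3) with this $\delta$, and let $0<\varepsilon\le c\rho$. There is $x_0\in\mathbb B(\bar x,\rho)$ from which every backtracking sequence needs at least $c\big(N_\rho+\log(\rho/\varepsilon)\big)$ iterations to reach $\operatorname{dist}(x_k)\le\varepsilon$.*

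See Sections A.2 and A.3 for the proof.

**Remark 2.4.**

- The cost $N_\rho$ is added to the accuracy term and does not multiply it. The complexity is dimension-free exactly when $\rho=O(\sqrt m/n)$.
- Along the slow orbit of Section A.3, only one step-size in $\Gamma$ satisfies Definition 2.2, and $L_k\asymp(\Lambda\rho^2)^{1/3}$. The order in which step-sizes are tried is therefore irrelevant.
- The slow starting points are built from the sensing vectors. We make no claim that they are typical.

For comparison, here is the behaviour without backtracking. It is proved in Section A.4.

**Proposition 2.5 (Constant step-size).** *Assume (A.1)–(A.3). There are constants $C_0,C,c$ such that the following holds for $\Lambda\ge C$ and $x_{k+1}=F_\gamma(x_k)$.*

*(i) If $\gamma\ge C_0/\Lambda$, then $\|x_k\|\to\infty$ for all $x_0$ in a nonempty open set.*

*(ii) If $\gamma\le C_0/\Lambda$ and $0<\rho\le c$, halving the error from $x_0=(1+\rho)\bar x$ takes at least $c\Lambda$ iterations.*

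*(iii) For $\chi=1$, the least $L$ such that $L\psi-f$ is convex satisfies $L\asymp\Lambda$.*

## 3 Random Phase Retrieval via Mirror Descent

### 3.1 Framework

The unit vector $\bar x$ is deterministic. We use the two models of [12].

1. **Gaussian.** The $a_r$ are independent $\mathcal N(0,\mathrm{Id})$ vectors.
2. **CDP.** There are $m=nP$ vectors $a_{j,p}=\big(d_p[\ell]\exp(2\pi\mathrm i j\ell/n)\big)_{0\le\ell<n}$, with $0\le j<n$ and $1\le p\le P$. The mask entries are independent copies of a real symmetric variable $d$ with $|d|\le d_{\max}$, $\mathbb Ed^2=1$ and $\mathbb Ed^4=2$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Let $N(\rho,\varepsilon)$ be the supremum, over all backtracking sequences with $\operatorname{dist}(x_0)\le\rho$, of the first $k$ such that $\operatorname{dist}(x_k)\le\varepsilon$.

### 3.2 Gaussian measurements

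**Theorem 3.1.** *There are constants $c,C$, depending only on $\kappa,\xi$, such that the following holds.*

*(i) If $Cn\log n\le m\le n^2$, then w.h.p., simultaneously for all $0<\rho\le c$ and $0<\varepsilon\le c\rho$,*
$$N(\rho,\varepsilon)\asymp\Big(\frac{n^2\rho^2}m\Big)^{1/3}+\log\frac\rho\varepsilon.$$

*(ii) Let $\eta\in(0,1)$ and $C_\eta n\log n\le m\le n^2$. Then w.h.p. every backtracking sequence with*
$$\|x_0\|\le1/\eta,\qquad|\langle x_0,\bar x\rangle|\ge\eta$$
*converges to $\operatorname{sign}(\langle x_0,\bar x\rangle)\bar x$. For every $\varepsilon\in(0,1)$, it reaches accuracy $\varepsilon$ within $C_\eta(n^2/m)^{1/3}+C\log(1/\varepsilon)$ iterations.*

**Remark 3.2.** At $m\asymp n\log n$, the complexity from a constant ball is of order $(n/\log n)^{1/3}+\log(1/\varepsilon)$. Claim (ii) requires neither independence of $x_0$ from the data nor a cap on the step-sizes.

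*Proof.* Lemma B.1 verifies Assumption 2.1 with absolute $B$ and $K$. Since $f$ and $\psi$ are even, Theorem 2.3 gives (i). Claim (ii) is proved in Section B.2. ∎

### 3.3 CDP measurements

**Theorem 3.3.** *Let $C\log^2n\le P\le n/\log^6n$. Then w.h.p., simultaneously for all $0<\rho\le c/\log^3n$ and $0<\varepsilon\le c\rho$,*
$$N(\rho,\varepsilon)\asymp\Big(\frac{n\rho^2}P\Big)^{1/3}+\log\frac\rho\varepsilon.$$
*All constants depend only on $\kappa,\xi,d_{\max}$.*

**Remark 3.4.** The CDP guarantee of [12] leaves both the radius and the $L_k$ unquantified. Theorem 3.3 gives an explicit radius and the exact order of complexity inside it. We do not prove a CDP analogue of Theorem 3.1(ii).

*Proof.* Apply Theorem 2.3 with $K=C\log^3n$, as Lemma B.3 permits. ∎

## Appendix A. Proofs for the Deterministic Case

Throughout, (A.1) and (A.2) hold. When (A.3) holds, we set
$$\lambda=\|a_1\|^4/m\asymp\Lambda,\qquad\tilde f(x)=f(x)-\tfrac\lambda4\langle e,x\rangle^4.$$

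### A.1 Curvature, growth and step-sizes

**Lemma A.1 (Curvature).** *(i) For all $x,z$, we have $[x]^2\le C\Lambda\|x\|^2$ and*
$$-B\,\mathrm{Id}\preceq\nabla^2f(x)\preceq3[x]^2\mathrm{Id},\qquad\|\nabla^2f(x)z\|\le3\sqrt{Q(x)}\,[z]+B\|z\|.$$

*(ii) Suppose $[u]\le R$ and $K\|h\|\le R$. Put $G=\|\nabla f(u+h)-\nabla f(u)\|+\|h\|$. Then*
$$Q(h)\le C_RG\|h\|,\qquad[u+h]^2\le C_R\big(1+\Lambda^{1/3}G^{2/3}\big).$$

*The same statements hold for $\tilde f$, $\widetilde Q$ and $[\cdot]_\sim$.*

*Proof.* Let $t=\max_{r\in S(h)}|A_rh|$, with $t=0$ if $S(h)$ is empty. Splitting $M(h)$ and $T(h)$ according to $S(h)$, condition (A.2) gives
$$[h]^2\le K^2\|h\|^2+\frac{Bn}mt^2,\qquad\frac{\sqrt{n/B}}m\,t^3\le\|T(h)\|+K^2\|h\|^3.\tag{a.1}$$
It also gives $t^2\le Bn\|h\|^2$, whence $[h]^2\le2B^2\Lambda\|h\|^2$.

Next, $\nabla^2f(x)=J(x)-M(\bar x)$, where
$$J(x)=\frac1m\sum_rA_r^\top\big(|A_rx|^2\mathrm{Id}+2A_rx(A_rx)^\top\big)A_r.$$
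We have $0\preceq J(x)\preceq3M(x)$, and Cauchy–Schwarz gives $\|J(x)z\|\le3\sqrt{Q(x)}[z]$. This proves (i).

For (ii), expand the cubic map $\nabla f$:
$$\nabla f(u+h)-\nabla f(u)=\nabla^2f(u)h+J(h)u+T(h).\tag{a.2}$$
The middle term satisfies
$$\|J(h)u\|\le3R\sqrt{\|T(h)\|\|h\|}\le\tfrac12\|T(h)\|+\tfrac92R^2\|h\|.$$
Hence $\|T(h)\|\le C_RG$, which bounds $Q(h)$. Eliminating $t$ in (a.1) gives $[h]^2\le R^2+C_R\Lambda^{1/3}G^{2/3}$, and (ii) follows.

Finally, deleting the index $1$ preserves (A.2), so the same proof applies to $\tilde f$. ∎

**Lemma A.2 (Growth).** *If $x=\bar x+h$ and $K^2\|h\|^2\le1/(10B)$, then*
$$f(x)\ge\frac{\|h\|^2}{4B},\qquad\langle\nabla f(x),h\rangle-f(x)\ge\frac{\|h\|^2}{4B}.$$

*Proof.* Put $p_r=\langle A_r\bar x,A_rh\rangle$ and $q_r=|A_rh|^2$. The two left-hand sides are
$$\frac1m\sum_r(p_r+q_r/2)^2\qquad\text{and}\qquad\frac1m\sum_r\big(p_r^2+2p_rq_r+\tfrac34q_r^2\big).$$
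In both sums, each term is at least $\frac12p_r^2-\min(p_r^2,\frac54q_r^2)$. By (A.1) and (A.2),
$$\frac1m\sum_rp_r^2\ge\frac{\|h\|^2}B,\qquad\frac1m\sum_{r\in S(h)}p_r^2\le\frac{\|h\|^2}{8B},\qquad\frac1m\sum_{r\notin S(h)}q_r^2\le\frac{\|h\|^2}{10B}.$$
Combining these bounds proves the lemma. ∎

For a step $x^+=F_\gamma(x)$, write $g=\nabla f(x)$ and $v=x^+-x$. The definition of the step and strong convexity of $\psi$ give
$$D_\psi(x^+,x)+D_\psi(x,x^+)=-\gamma\langle g,v\rangle,\qquad\|v\|\le\gamma\|g\|.\tag{a.3}$$
Part (i) of the next lemma is the standard Bregman descent argument [3, 12].

**Lemma A.3 (Step-sizes).** *(i) If $\gamma$ is accepted at $x$, then $f(x)-f(x^+)\ge\|v\|^2/(2\gamma)$ and, for every $z$,*
$$D_\psi(z,x^+)\le D_\psi(z,x)-\gamma\big(\langle g,x-z\rangle-f(x)\big).\tag{a.4}$$
*If also $\|x\|,\|x^+\|\le R$, then $f(x)-f(x^+)\ge c_R\gamma\|g\|^2$.*

*(ii) The step is accepted if $6\gamma([x]^2+[v]^2)\le\theta$. In particular, if $K\|x-\bar x\|\le R$, it is accepted whenever*
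$$\gamma\le\frac{c_R}{1+\Lambda^{1/3}(\|g\|+\|x-\bar x\|)^{2/3}}.$$

*(iii) If $g\ne0$, all sufficiently large step-sizes are rejected.*

*Proof.* (i) By (2.2) and (a.3), $f(x)-f(x^+)\ge D_\psi(x,x^+)/\gamma\ge\|v\|^2/(2\gamma)$. On the ball of radius $R$ we also have $\gamma\|g\|\le C_R\|v\|$. The three-point identity reads
$$D_\psi(z,x^+)=D_\psi(z,x)-D_\psi(x^+,x)+\gamma\langle g,z-x\rangle-\gamma\langle g,v\rangle.$$
By (2.2) and $f(x^+)\ge0$, we have $-\gamma\langle g,v\rangle\le\gamma f(x)+D_\psi(x^+,x)$. This gives (a.4).

(ii) Lemma A.1(i) yields
$$D_f(x^+,x)\le3([x]^2+[v]^2)\|v\|^2\le6([x]^2+[v]^2)D_\psi(x^+,x).$$
Now use $[v]^2\le C\Lambda\gamma^2\|g\|^2$ and Lemma A.1(ii) with $u=\bar x$.

(iii) As $\gamma\to\infty$, we have $(1+\chi\|x^+\|^2)\|x^+\|\sim\gamma\|g\|$. By (2.1), $D_\psi(x,x^+)/\gamma\to\infty$. Acceptance would bound this quantity by $f(x)$. ∎

### A.2 Proof of Theorem 2.3(i)

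Take $\rho$ small enough for Lemma A.2 to apply on $\mathbb B(\bar x,4\rho)$. Since $\nabla^2\psi\preceq13\,\mathrm{Id}$ on $\mathbb B(\bar x,1)$, we have $D_\psi(\bar x,x_0)\le13\rho^2/2$. By (a.4), Lemma A.2 and induction, $D_\psi(\bar x,x_k)$ is nonincreasing and $\|x_k-\bar x\|\le4\rho$.

Set $\phi_k=f(x_k)/\rho^2$ and $G_k=\|\nabla f(x_k)\|/\rho$. Lemma A.2 gives
$$\|x_k-\bar x\|\le4B\|\nabla f(x_k)\|,\qquad G_k\ge c\max\big(\phi_k,\sqrt{\phi_k}\big).$$
Because $\xi\gamma_k$ is rejected, Lemma A.3 gives $\phi_k-\phi_{k+1}\ge cG_k^2/(1+N_\rho G_k^{2/3})$. The right-hand side increases with $G_k$, so
$$\phi_k-\phi_{k+1}\ge c\begin{cases}\phi_k^{4/3}/N_\rho,&\phi_k\ge1,\\ \phi_k^{2/3}/N_\rho,&N_\rho^{-3}\le\phi_k\le1,\\ \phi_k,&\phi_k\le N_\rho^{-3}.\end{cases}$$
In the first regime, $\phi_k^{-1/3}$ increases by at least $c/N_\rho$ per step. In the second, $\phi_k^{1/3}$ decreases by at least $c/N_\rho$ per step. Each therefore lasts $O(N_\rho)$ steps, after which $\phi_k$ decays geometrically. We conclude with $\|x_k-\bar x\|^2\le4B\rho^2\phi_k$. ∎

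### A.3 Proof of Theorem 2.3(ii)

Write $\delta=\omega^6$, where $\omega$ is a small constant fixed after Steps 1–5. The implicit constants in those steps do not depend on $\omega$.

**Step 1: parameters.** For $0<\tau\le\rho/2$, set
$$\hat x=(1+\tau)\bar x,\qquad\nu=1+\chi\|\hat x\|^2,\qquad H_*=\nabla^2\psi(\hat x)=\nu\,\mathrm{Id}+2\chi\hat x\hat x^\top,$$
$$g_*=\tau(1+\tau)(2+\tau)w,\qquad E=\langle g_*,H_*^{-1}g_*\rangle.$$
By (A.1), $1/B\le Q(\bar x)\le\|T(\bar x)\|\le B$. Hence $\|w\|\asymp1$ and $E\asymp\tau^2$.

The polynomial $\varphi(t)=6t-8t^2+4t^3$ is strictly increasing, with $\varphi(1)=2$. Put $Z=\varphi(\sqrt\xi)/\theta-1>0$. Define $\gamma,s_*>0$ by
$$\gamma\lambda s_*^2=2\nu,\qquad\gamma^2E=4\nu Zs_*^2.\tag{a.5}$$
Then $\gamma^3=8\nu^2Z/(\lambda E)$, and
$$\gamma\asymp(\Lambda\tau^2)^{-1/3},\qquad s_*\asymp\gamma\tau,\qquad\lambda s_*^3\asymp\tau,\qquad\lambda^{-1/2}\asymp\gamma^{3/2}\tau.$$
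Since $\gamma$ is continuous in $\tau$, we can fix $\tau\in[c\rho,\rho/2]$ with $\gamma\in\Gamma$. Until the end of Step 5, assume $\gamma\le\delta$.

For every $z$ we have $\lambda\langle e,z\rangle^2\le[z]^2$. Thus $\langle e,\bar x\rangle$ and $\langle e,w\rangle$ are $O(\lambda^{-1/2})=O(\gamma\tau)$. Since $\nabla f(\hat x)=\tau(1+\tau)(2+\tau)T(\bar x)$, it follows that
$$\nabla\tilde f(\hat x)=g_*+O(\delta\tau).\tag{a.6}$$

Call $x$ *balanced* if, with $s=\langle e,x\rangle$,
$$\|x-\hat x\|\le\omega^2\tau,\qquad\|\nabla\tilde f(x)-g_*\|\le\omega^2\tau,\qquad\big||s|/s_*-1\big|\le\omega.\tag{a.7}$$
At such a point, $g=\nabla f(x)=g_*+\lambda s^3e+O(\omega^2\tau)$. In particular, $\gamma\langle e,g\rangle=2\nu s(1+O(\omega))$ and $\gamma\|g\|\asymp s_*$.

In Steps 2 and 3, $x$ is balanced, $x'=F_{t\gamma}(x)$, $v=x'-x$ and $\Delta=\langle e,v\rangle$. We use the identity
$$D_f(x',x)=\lambda\big(\tfrac32s^2\Delta^2+s\Delta^3+\tfrac14\Delta^4\big)+D_{\tilde f}(x',x).\tag{a.8}$$
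Its right-hand side is at least $\frac\lambda{12}\Delta^4-\frac B2\|v\|^2$.

**Step 2: very long steps are rejected.** Let $t\ge1$. The $e$-component of the mirror step is
$$(1+\chi\|x'\|^2)(s+\Delta)=\nu s\big(1-2t+O(t\omega)\big).$$
So $s+\Delta$ and $s$ have opposite signs, and $(1+\chi\|x'\|^2)|\Delta|\ge ct\gamma\|g\|$. By (2.1) and (a.3), $(1+\chi\|x'\|^2)\|v\|\le2t\gamma\|g\|$. Hence $|\Delta|\ge c\|v\|$.

If $t\gamma$ is accepted, then (a.8) and (a.3) give
$$c\lambda\|v\|^4-\tfrac B2\|v\|^2\le D_f(x',x)\le\|g\|\|v\|\le C\lambda s_*^3\|v\|.$$
As $\lambda s_*^2\ge1$, this forces $\|v\|=O(s_*)$. Then $t\gamma\|g\|=\|\nabla\psi(x')-\nabla\psi(x)\|=O(s_*)$. Therefore $t\le t_1$ for a constant $t_1$, which we take larger than $\xi$.

**Step 3: backtracking selects $\gamma$.** Let $0<t\le t_1$. Then $\|v\|=O(ts_*)$, and $\nabla^2\psi=H_*+O(\omega^2)$ on the segment from $x$ to $x'$. Therefore
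$$v=-t\gamma H_*^{-1}(g_*+\lambda s^3e)+O(\omega^2ts_*),\qquad\Delta=-2ts^3/s_*^2+O(\omega^2ts_*).\tag{a.9}$$

Apply Lemma A.1(ii) to $\tilde f$ with $u=\hat x$ and $h=x-\hat x$. By (a.6) and (a.7), $G=O(\omega^2\tau)$. This gives $[x]_\sim^2=O(\omega/\gamma)$ and $\widetilde Q(x)=O(1)$.

The main term of $v$ is a combination of $w,\bar x,e$ with bounded coefficients. Hence
$$[v]_\sim^2=O(1+\Lambda\omega^4s_*^2)=O(\omega/\gamma),\qquad\widetilde Q(v)\le[v]_\sim^2\|v\|^2=O(1).$$
By Lemma A.1(i), on the whole segment,
$$\|\nabla^2\tilde f\|=O(\omega/\gamma),\qquad\|(\nabla^2\tilde f)z\|=O(1)\quad\text{for }z\in\{e,w,\bar x\}.\tag{a.10}$$

We can now evaluate both sides of (2.2). From (a.5) and (a.8)–(a.10), with $\Delta=-2ts(1+O(\omega))$,
$$t\gamma D_f(x',x)=2\nu s_*^2t^2\big(\varphi(t)+O(\omega)\big),$$
$$D_\psi(x',x)=\tfrac12t^2\gamma^2\big(E+\lambda^2s_*^6/\nu\big)+O(\omega t^2s_*^2)=2\nu s_*^2t^2\big(Z+1+O(\omega)\big).$$
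The number $\theta(Z+1)=\varphi(\sqrt\xi)$ lies strictly between $\varphi(1)$ and $\varphi(\xi)$. For small $\omega$, every step-size at most $\gamma$ is thus accepted. With Step 2, every step-size at least $\xi\gamma$ is rejected. So every backtracking sequence uses the step-size $\gamma$ at a balanced point.

**Step 4: the first two conditions in (a.7) persist.** For $|s_0/s_*-1|\le\omega$, let
$$x_0=\hat x+(s_0-\langle e,\hat x\rangle)e,\qquad x_{j+1}=F_\gamma(x_j),\qquad\tilde g_j=\nabla\tilde f(x_j).$$
We have $\|x_0-\hat x\|=O(\gamma\tau)$, and $[\cdot]_\sim$ is bounded between $\hat x$ and $x_0$. By (a.6), $\tilde g_0=g_*+O(\delta\tau)$, so $x_0$ is balanced.

Suppose that $x_0,\dots,x_k$ are balanced, with $k<N:=\lfloor\delta/\gamma\rfloor$. Each step $v_j=x_{j+1}-x_j$ has length $O(\gamma\tau)$. Hence $\|x_j-\hat x\|=O(\delta\tau)$ for $j\le k+1$.

Let $H_j$ and $W_j$ be the averages of $\nabla^2\psi$ and $\nabla^2\tilde f$ over the $j$-th segment, and let $s_j=\langle e,x_j\rangle$. Then $H_jv_j=-\gamma\nabla f(x_j)$, so
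$$\tilde g_{j+1}=\tilde g_j+W_jv_j=(\mathrm{Id}-\gamma W_jH_j^{-1})\tilde g_j-\gamma\lambda s_j^3W_jH_j^{-1}e.$$
The $e$-coordinate is $O(s_*)$ along the segment. Thus $H_j^{-1}e=e/\nu_j+O(s_*)$ for a scalar $\nu_j\ge1$, and (a.10) gives $\|W_jH_j^{-1}e\|=O(1)$. Moreover, the eigenvalues of $\gamma H_j^{-1/2}W_jH_j^{-1/2}$ lie in $[-B\gamma,1]$. Consequently,
$$\|H_j^{-1/2}\tilde g_{j+1}\|\le(1+B\gamma)\|H_j^{-1/2}\tilde g_j\|+O(\gamma\tau).$$
Both $\nabla^2\psi(x_j)$ and $\nabla^2\psi(x_{j+1})$ equal $H_j+O(\gamma)$. So $\langle\tilde g_j,\nabla^2\psi(x_j)^{-1}\tilde g_j\rangle$ grows by at most $C\gamma\tau^2$ per step. Summing gives
$$\langle\tilde g_{k+1},H_*^{-1}\tilde g_{k+1}\rangle\le E+C\delta\tau^2.$$

The vector $H_*^{-1}g_*$ is a combination of $w$ and $\bar x$ with coefficients $O(\tau)$. By (a.10), $|\langle H_*^{-1}g_*,W_jv_j\rangle|\le C\gamma\tau^2$. Summing again gives
$$\langle g_*,H_*^{-1}\tilde g_{k+1}\rangle\ge E-C\delta\tau^2.$$
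Expanding $\|H_*^{-1/2}(\tilde g_{k+1}-g_*)\|^2$, we obtain $\|\tilde g_{k+1}-g_*\|=O(\sqrt\delta\,\tau)=O(\omega^3\tau)$. For small $\omega$, the point $x_{k+1}$ satisfies the first two conditions in (a.7).

**Step 5: choice of $s_0$.** The numbers $z_k=(-1)^ks_k/s_*$ depend continuously on $s_0$. If $x_k$ is balanced, (a.9) gives
$$z_{k+1}=2z_k^3-z_k+O(\omega^2).$$
In particular, $z_k=1\pm\omega$ implies $z_{k+1}=1\pm5\omega+O(\omega^2)$.

We construct nested compact intervals $I_k$ of values of $s_0$ with two properties: $x_0,\dots,x_k$ are balanced for all $s_0\in I_k$, and $z_k(I_k)=[1-\omega,1+\omega]$. Start with $I_0=[(1-\omega)s_*,(1+\omega)s_*]$.

Given $I_k$ with $k<N$, the function $z_{k+1}$ takes values below $1-\omega$ and above $1+\omega$ on $I_k$. By continuity, some compact subinterval $I_{k+1}$ is mapped exactly onto $[1-\omega,1+\omega]$. By Step 4, $x_{k+1}$ is balanced on $I_{k+1}$.

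Take $s_0\in I_N$. By Step 3, every backtracking sequence from $x_0$ follows this orbit up to time $N$. By (a.7), $x_0\in\mathbb B(\bar x,\rho)$ and $\operatorname{dist}(x_k)\ge\tau/2\ge c\rho$ for all $k\le N$.

Now fix $\omega$. We have shown that more than $\delta/\gamma\ge cN_\rho$ iterations are needed. If instead $\gamma>\delta$, then $N_\rho=O(1)$, and the same bound holds from any point at distance $\rho$.

**Step 6: the logarithmic term.** We claim that, for a small constant $\zeta$, every accepted step from $x=\bar x+h$ with $0<\|h\|\le\zeta\Lambda^{-1/2}$ satisfies $\|x^+-\bar x\|>\zeta\|h\|$.

Put $\beta=\langle\nabla^2f(\bar x)h,h\rangle$. By (A.1), $\beta\asymp\|h\|^2$. Since $[h]=O(\zeta)$, expansion (a.2) and integration along the segment give
$$g=\nabla^2f(\bar x)h+O(\zeta\|h\|),\qquad f(x)=\beta\big(\tfrac12+O(\zeta)\big).$$
If the claim fails, then $v=-h+O(\zeta\|h\|)$, so $-\langle g,v\rangle=\beta(1+O(\zeta))$. Hence
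$$D_f(x^+,x)\ge-f(x)-\langle g,v\rangle=\beta\big(\tfrac12+O(\zeta)\big).$$
The matrix $\nabla^2\psi$ varies by $O(\zeta)$ along the step, so (a.3) gives $D_\psi(x^+,x)/\gamma=\beta(\frac12+O(\zeta))$. As $\theta<1$, this contradicts (2.2) for small $\zeta$.

Start at distance $\rho_1=\min(\rho,\zeta\Lambda^{-1/2}/4)$ from $\bar x$. By part (i) of the theorem, the claim applies at every step. The number of iterations needed is therefore at least
$$\frac{\log(\rho_1/\varepsilon)}{\log(1/\zeta)}\ge c\log(\rho/\varepsilon)-CN_\rho.$$
The larger of this bound and that of Step 5 is at least $c\big(N_\rho+\log(\rho/\varepsilon)\big)$. ∎

### A.4 Proof of Proposition 2.5

(i) For a small constant $\zeta$, consider the open set
$$U=\{se+z:\ z\perp e,\ |s|>1,\ \|z\|<\zeta|s|\}.$$
On $U$, we have $\|\nabla\psi(x)\|\le C|s|^3$ and $\|\nabla\tilde f(x)\|\le([x]_\sim^2+B)\|x\|\le C(1+\Lambda\zeta^2)|s|^3$. Thus
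$$\nabla\psi(x^+)=-\gamma\lambda s^3(e+u),\qquad\|u\|\le C\big(\zeta^2+\Lambda^{-1}+(\gamma\Lambda)^{-1}\big).$$
Choose $\zeta$ small, then $C_0$ and $\Lambda$ large, so that $\|u\|\le\zeta/3$. The vector $x^+$ is parallel to $e+u$, and $\|x^+\|+\|x^+\|^3\ge\gamma\lambda|s|^3/2$. For large $C_0$, it follows that $x^+\in U$ and $|\langle e,x^+\rangle|\ge2|s|$.

(ii) On $\mathbb B(\bar x,2\rho)$, Lemma A.1 gives $[x]^2\le C(1+\Lambda\rho^2)$ and $\|v\|\le\gamma\|g\|\le C\rho$. Hence $\gamma([x]^2+[v]^2)\le C(\Lambda^{-1}+\rho^2)$, and the step is accepted. At the first $k$ with $\|x_k-x_0\|\ge\rho/2$, Lemma A.3(i) gives
$$\rho^2/4\le k\sum_{j<k}\|x_{j+1}-x_j\|^2\le2k\gamma f(x_0)\le Ck\rho^2/\Lambda.$$

(iii) Lemma A.1 gives $\nabla^2f\preceq C\Lambda\nabla^2\psi$. Conversely, $\langle\nabla^2f(e)e,e\rangle\ge3\lambda-B$, while $\langle\nabla^2\psi(e)e,e\rangle=4$. ∎

## Appendix B. Proofs for Random Measurements

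### B.1 Gaussian measurements

Here $A_r=a_r^\top$. We use two known facts.

- For a *fixed* unit vector $z$ and $m\ge C_\epsilon n\log n$, w.h.p.
$$\|M(z)-\mathrm{Id}-2zz^\top\|\le\epsilon.\tag{b.1}$$
This is the real form of [5, Lemma 7.4]; see also [17].
- For an $n\times k$ standard Gaussian matrix $X$, with probability at least $1-2\exp(-t^2/2)$, all unit $z$ satisfy $\big|\|Xz\|-\sqrt n\big|\le\sqrt k+t$ [22, Corollary 5.35].

**Lemma B.1.** *There are absolute constants $B,K$ such that, for every $\delta>0$ and $C_\delta n\log n\le m\le n^2$, Assumption 2.1 holds w.h.p. Moreover, for all $h$,*
$$\frac1m\sum_{r\notin S(h)}|a_r^\top h|^6\le C\|h\|^6.\tag{b.2}$$

*Proof.* W.h.p., $\max_r|a_r^\top\bar x|^2\le8\log n$ and $\|a_1\|^2\in[n/2,2n]$. Apply (b.1) to $\bar x$. Apply it also to $e$ and the other $m-1$ vectors, conditionally on $a_1$. This gives (A.1) and (A.3), with $w=3\bar x$.

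Put $\ell_k=k\log(3m/k)$, which increases for $1\le k\le m$. There are at most $\exp(\ell_k)$ index sets of size $k$. Use the second fact with $t=\sqrt n/4+2\sqrt{\ell_k}$ and a union bound. W.h.p., for all nonempty $S$ and all unit $z\in\mathbb R^S$,
$$\Big|\Big\|\sum_{r\in S}z_ra_r\Big\|-\sqrt n\Big|\le\sqrt n/4+3\sqrt{\ell_{|S|}}.$$
Let $k_0$ be the largest $k\le m$ with $\ell_k\le n/144$. Let $S(h)$ index the $k_0$ largest values of $|a_r^\top h|$. The first part of (A.2) then holds, with bounds $n/4$ and $9n/4$.

For $k>k_0$, every matrix made of $k$ sensing vectors has norm at most $18\sqrt{\ell_k}$. So the $k$-th largest value of $|a_r^\top h|^2$ is at most $C\log(3m/k)\|h\|^2$. Summing over $k$ proves (b.2) and its analogue for fourth powers.

For a unit vector $z$, split the sum below according to whether $r\in S(z)$. On $S(z)$, use $|a_r^\top h|^2\le C\|h\|^2\log n$. Off $S(z)$, use Cauchy–Schwarz and the fourth-power bounds. This yields
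$$\frac1m\sum_{r\notin S(h)}(a_r^\top h)^2(a_r^\top z)^2\le C\Big(\frac{n\log n}m+1\Big)\|h\|^2,$$
which completes (A.2). ∎

**Lemma B.2.** *Fix $\epsilon\in(0,1)$ and $R\ge1$, and let $C_{\epsilon,R}\,n\log n\le m\le n^2$. Then w.h.p., for all $\|x\|\le R$,*
$$M(x)\succeq(1-\epsilon)\big(\|x\|^2\mathrm{Id}+2xx^\top\big),\tag{b.3}$$
$$\big|\langle\nabla f(x),\bar x\rangle-3(\|x\|^2-1)\langle x,\bar x\rangle\big|\le\epsilon(1+f(x)).\tag{b.4}$$

*Proof.* Let $\Phi:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz. Then
$$\sup_{\|x\|,\|z\|\le R}\Big|\frac1m\sum_r\Phi(a_r^\top x,a_r^\top z)-\mathbb E\Phi(a_1^\top x,a_1^\top z)\Big|\to0$$
in probability. Indeed, since $m/n\to\infty$, Hoeffding's inequality handles any net of size $\exp(O(n))$. The bound $\|\sum_ra_ra_r^\top\|\le9m$ then extends the estimate from the net to the whole set.

Let $\pi_t$ denote clipping to $[-t,t]$. Take $\Phi(u,b)=\pi_t(u)^2\pi_t(b)^2\le u^2b^2$. As $t\to\infty$, its expectation tends to $1+2\langle x,z\rangle^2$, uniformly over unit $x,z$. This proves (b.3) by homogeneity.

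Next take $\Phi(u,b)=\pi_t(u)^3\pi_t(b)$, and write $u_r=a_r^\top x$, $b_r=a_r^\top\bar x$. The expectation tends uniformly to $3\|x\|^2\langle x,\bar x\rangle$. Let $\mathcal J=\{r:\max(|u_r|,|b_r|)>t\}$. Clipping changes $\frac1m\sum_ru_r^3b_r$ by at most
$$\sqrt{Q(x)}\Big(\frac1m\sum_{r\in\mathcal J}u_r^2b_r^2\Big)^{1/2}\le C_R\sqrt{Q(x)}\Big(\frac{n\log n}m+\frac1{t^2}\Big)^{1/2}.$$
Here we used $b_r^2\le8\log n$ and (A.2) on $S(x)\cup S(\bar x)$. On the rest of $\mathcal J$ we used $u_r^2b_r^2\le(u_r^6+b_r^6)/t^2$ and (b.2).

Finally, $Q(x)\le8f(x)+2Q(\bar x)$ and $\langle\nabla f(x),\bar x\rangle=\frac1m\sum_ru_r^3b_r-\langle M(\bar x)\bar x,x\rangle$. With (b.1), this proves (b.4). ∎

### B.2 Proof of Theorem 3.1(ii)

By symmetry, assume $\langle x_0,\bar x\rangle\ge\eta$. Put $R=\max(3,1/\eta)$. We work on the events of Lemmas B.1 and B.2 and of (b.1) at $\bar x$, with $\epsilon\le1/3$ chosen last. Constants may now depend on $\eta$. Write
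$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad\varrho_k=\|x_k\|^2,\qquad\alpha_k=\langle x_k,\bar x\rangle.$$
Let $\rho_0$ be the constant radius allowed in Theorem 2.3. Let $k_*\le\infty$ be the first index with $\operatorname{dist}(x_k)\le\rho_0$.

**Step 1: boundedness.** With $t_r=(a_r^\top x)^2-y[r]$,
$$\langle\nabla f(x),x\rangle-f(x)=\frac1m\sum_r\big(\tfrac34t_r^2+t_ry[r]\big)\ge f(x)-\tfrac12Q(\bar x)\ge f(x)-2.$$
Apply (a.4) with $z=0$. While $f_k\ge4$, the norm does not increase, $\|g_k\|\ge f_k/R$, and
$$\sum_{k:\,f_k\ge4}\gamma_kf_k\le2D_\psi(0,x_0)\le C.$$
Once $f_k<4$, (b.3) gives $2\varrho_k^2\le Q(x_k)\le40$. So $\|x_k\|\le R$ throughout.

**Step 2: gradient lower bounds.** When $f_k<4$, test $g_k$ against $x_k$ and against $\bar x$, as in the landscape analyses [19, 4]. By (b.1), (b.3) and (b.4),
$$3\|g_k\|\ge\max\big\{3\varrho_k^2-\varrho_k-2\alpha_k^2,\ 3|(\varrho_k-1)\alpha_k|\big\}-C\epsilon.$$
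On the set $\alpha^2\le\varrho$, the maximum vanishes only at $(\varrho,\alpha)=(1,\pm1)$ and where $\alpha=0$, $\varrho\le1/3$.

Let $\eta'>0$, and let $\epsilon$ be small in terms of $\eta'$. By compactness and Step 1, for $k<k_*$,
$$\|g_k\|\ge c(1+f_k)\ \text{ if }\varrho_k\ge1,\qquad\|g_k\|\ge c_{\eta'}(1+f_k)\ \text{ if }\alpha_k\ge\eta'.\tag{b.5}$$
Lemma A.3(i) gives $\sum_{k:\,f_k<4}\gamma_k\|g_k\|^2\le C$. With Step 1, we obtain
$$\sum_{k<k_*,\ \varrho_k\ge1}\gamma_k\le C_1,\qquad\sum_{k<k_*,\ \alpha_k\ge\eta'}\gamma_k(1+f_k)\le C_{\eta'}.\tag{b.6}$$
The constant $C_1$ does not depend on $\eta'$, and neither constant depends on $\epsilon$.

**Step 3: accepted steps preserve the correlation.** Let $k<k_*$ and $\alpha_k\ge\eta'$, so that $x_{k+1}\ne x_k$. For $\psi_4=\frac14\|\cdot\|^4$, write $D_{\psi_4}(x_{k+1},x_k)=\frac{\varrho'}2\|x_{k+1}-x_k\|^2$. By (2.1) and boundedness, $\varrho_k\le\varrho'\le3R^2$.

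By (b.1) and (b.3), $\nabla^2f\succeq3(1-\epsilon)\nabla^2\psi_4-(3+\epsilon)\mathrm{Id}$. So (2.2) implies
$$3\gamma_k\frac{\varrho'-1}{1+\chi\varrho'}\le\theta+C\epsilon\gamma_k.$$
The fraction increases with $\varrho'$. Hence
$$\mu_k:=\frac{3\gamma_k(\varrho_k-1)_+}{1+\chi\varrho_k}\le\theta+C\epsilon\gamma_k.$$
Put $p_k=\langle\nabla\psi(x_k),\bar x\rangle=(1+\chi\varrho_k)\alpha_k$. By (b.4), and since $1-t\ge\exp(-t/\kappa)$ on $[0,\theta]$,
$$\begin{aligned}p_{k+1}&\ge\big(1-\min(\mu_k,\theta)\big)p_k-C\epsilon\gamma_k(1+f_k)\\&\ge\exp(-\mu_k/\kappa)\,p_k-C\epsilon\gamma_k(1+f_k).\end{aligned}$$
By (b.6), $\sum_{k<k_*}\mu_k\le3R^2C_1$. Now choose
$$\eta'=\frac{\eta\exp(-3R^2C_1/\kappa)}{2(1+R^2)}.$$
If $\alpha_0,\dots,\alpha_k\ge\eta'$ and $k<k_*$, iterating the recursion gives $p_{k+1}\ge2(1+R^2)\eta'-C\epsilon C_{\eta'}$. For small $\epsilon$, this implies $\alpha_{k+1}\ge\eta'$. By induction, $\alpha_k\ge\eta'$ for all $k\le k_*$.

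**Step 4: counting iterations.** For $k<k_*$, (b.5) and Lemma A.3 give
$$f_k-f_{k+1}\ge c\Lambda^{-1/3}\|g_k\|^{4/3}\ge c\Lambda^{-1/3}(1+f_k)^{4/3}.$$
The quantity $(1+f_k)^{-1/3}\le1$ thus increases by at least $c\Lambda^{-1/3}$ per step, so $k_*\le C_\eta\Lambda^{1/3}$. Since $\alpha_{k_*}>0$, we have $x_{k_*}\in\mathbb B(\bar x,\rho_0)$. Theorem 2.3(i) finishes the proof. ∎

### B.3 Proofs for the CDP model

The vectors $a_{j,p}$ and $a_{n-j,p}$ are conjugate. For $0<j<n/2$, we merge them into
$$A_{j,p}x=2^{1/4}\big(\operatorname{Re}a_{j,p}^*x,\ \operatorname{Im}a_{j,p}^*x\big).$$
For $j=0$, and for $j=n/2$ when $n$ is even, we keep $A_{j,p}=a_{j,p}^\top$. This leaves $f$ unchanged. The index $1$ in (A.3) is $(j,p)=(0,1)$, so $a_1=d_1$.

**Lemma B.3.** *For every $\delta>0$ and $C_\delta\log^2n\le P\le n/\log^6n$, Assumption 2.1 holds w.h.p. with $K=C\log^3n$. Here $B$ and $C$ depend only on $d_{\max}$.*

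*Proof.* **Condition (A.2).** For a Hermitian matrix $X$, let $\|X\|_{(s)}$ be the largest norm of a principal submatrix of order at most $s$. We use the Rudelson–Vershynin inequality [18], [10, Lemma 12.36]. If $z_0,\dots,z_{n-1}\in\mathbb C^m$ have entries bounded by $d_{\max}$, $s\le n$ and $m\le n^2$, then independent random signs $\sigma_\ell$ satisfy
$$\mathbb E\Big\|\sum_\ell\sigma_\ell z_\ell z_\ell^*\Big\|_{(s)}\le C\sqrt s\,\log^2n\,\Big\|\sum_\ell z_\ell z_\ell^*\Big\|_{(s)}^{1/2}.$$
Let $z_\ell$ be the columns of the matrix with rows $a_{j,p}^*$. They are independent, and $\sum_\ell\mathbb Ez_\ell z_\ell^*=n\,\mathrm{Id}$. Put $k_0=\lfloor n/\log^6n\rfloor$ and
$$\mathcal D=\mathbb E\Big\|\sum_\ell z_\ell z_\ell^*-n\,\mathrm{Id}\Big\|_{(2k_0)}.$$
Symmetrization gives $\mathcal D\le C\sqrt{n(\mathcal D+n)}/\log n$, so $\mathcal D\le Cn/\log n$. By Markov's inequality, w.h.p. every Gram matrix of at most $2k_0$ sensing vectors has its spectrum in $[n/2,3n/2]$.

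For a merged pair, $A_{j,p}^\top z$ is a combination of $a_{j,p}$ and $a_{n-j,p}$ whose coefficients have squared norm $|z|^2/\sqrt2$. So the first part of (A.2) holds for all $|S|\le k_0$.

Let $S(h)$ index the $k_0$ largest values of $|A_rh|$. Outside $S(h)$, we have $|A_rh|^2\le\frac{3n}{2k_0}\|h\|^2$. Parseval's identity gives $\frac1m\sum_rA_r^\top A_r\preceq d_{\max}^2\mathrm{Id}$. The second part of (A.2) follows with $K^2=C\log^6n$.

**Conditions (A.1) and (A.3).** For a fixed unit vector $z$, define positive semidefinite matrices by
$$\langle U_p(z)h,h\rangle=\frac1n\sum_j|a_{j,p}^*z|^2|a_{j,p}^*h|^2,\qquad\langle V_ph,h\rangle=\frac1n\sum_j\big(a_{j,p}^*X_ha_{j,p}\big)^2,$$
where $X_h=\frac12(\bar xh^\top+h\bar x^\top)$. Their averages over $p$ are $M(z)$ and the matrix of the quadratic form in (A.1). We have
$$V_p\preceq U_p(\bar x),\qquad\|U_p(z)\|\le d_{\max}^2\max_j|a_{j,p}^*z|^2,\qquad\|\mathbb EU_p(z)\|\le C.$$
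The last bound follows from sub-Gaussian fourth moments.

By Hoeffding's inequality, $\max_j|a_{j,p}^*z|^2\le C\log n$ except with probability $n^{-4}$. This maximum is always at most $d_{\max}^2n$. Truncating each matrix on the exceptional event thus changes its mean by $O(n^{-3})$.

For $P$ i.i.d. positive semidefinite $n\times n$ matrices with norm at most $L$ and mean of bounded norm, the matrix Bernstein inequality [20] bounds the deviation of the average w.h.p. by $C\sqrt{L\log n/P}+CL\log n/P$. With $L=C\log n$, both averages above are w.h.p. within $\min(\delta,1/4)$ of their means.

By Parseval's identity, with indices modulo $n$,
$$\mathbb E\langle V_ph,h\rangle=\sum_t\mathbb E\Big(\sum_\ell d_p[\ell]\,d_p[\ell+t]\,(X_h)_{\ell,\ell+t}\Big)^2\ge\|X_h\|_F^2\ge\tfrac12\|h\|^2.$$
For $t=0$ we used $\operatorname{Var}(d^2)=1$. For $t\ne0$, the cross terms vanish unless $t=n/2$, and in that case they are nonnegative. Since also $\max_r|A_r\bar x|^2\le C\log n\le P/(8B^2)$ w.h.p., (A.1) holds.

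Take the deterministic vector $w=\mathbb E[M(\bar x)]\bar x$, whose norm is bounded. Concentration at $\bar x$ gives $\|T(\bar x)-w\|\le\delta$. Concentration at $w/\|w\|$ gives $[w]\le C$.

Finally, $\|d_1\|^2\in[n/2,2n]$ w.h.p. The masks $p\ge2$ are independent of $e$, so they contribute $O(1)$ to $[e]_\sim^2$. For the first mask and all $j\ne0$, Hoeffding's inequality gives w.h.p.
$$|a_{j,1}^*e|=\frac1{\|d_1\|}\Big|\sum_\ell\big(d_1[\ell]^2-1\big)\exp(-2\pi\mathrm i j\ell/n)\Big|\le C\sqrt{\log n}.$$
These measurements contribute $O(\log n/P)$ to $[e]_\sim^2$. This proves (A.3). ∎
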